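# Average Arm Lengths Are Asymptotically Sufficient for Rumor Sources on Bounded-Degree Trees, with Polylogarithmic-Time Approximate ML Estimation When Degrees Are at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the identification of a rumor source from one snapshot of the SI model with exponential waiting times on a known infinite tree. We prove that on every fixed tree of bounded degree, the average arm lengths of the infection, weighted by electrical current, are asymptotically sufficient. As the age $t$ of the rumor grows, they determine the limit of every likelihood ratio and the limiting posterior for every prior. When all degrees lie between 3 and $\Delta$, we turn this into an algorithm. Given any one of the $N$ infected nodes, and $t$ to within a factor of two, it approximates the whole normalized likelihood to any fixed accuracy and confidence. It tests $\mathcal O(t^2)=\mathcal O(\log^2N)$ nodes and runs in polylogarithmic time. On every such tree, $\Omega(\log^2N)$ tests are necessary in the worst case over the source, even to produce a list of suspects whose size is a small power of $N$.

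**Index Terms**—Rumor source detection, Maximum likelihood estimation, Sufficient statistics, First-passage percolation, Sublinear algorithms, Trees

## 1 Introduction

A rumor, a computer virus or a disease leaves behind a set of infected nodes, from which one would like to recover its source. This set can be exponentially large in the age of the rumor. Two questions are therefore basic: which features of the set carry information about the source, and how much of it must be examined to extract that information.

For the SI (susceptible-infected) model with exponential waiting times on a regular tree, [2] shows that the maximum likelihood (ML) source is the *rumor center*, which depends only on subtree sizes. Its accuracy on random trees is studied in [3], and bounded confidence sets on regular trees are constructed in [4]. On irregular trees, subtree sizes can be misleading. An example is given in [4], which asks both for estimators that account for irregularity and for algorithms that avoid reading the whole infection. Likelihoods on trees can be evaluated by message passing [6], [7], but this uses the entire snapshot.

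Estimation from a few nodes that report their infection times is introduced in [8], and adaptive versions are studied in [9] and [10]. Local algorithms for finding the root of a growing network appear in [11]. In our setting a test reveals only whether a node is infected.

Our starting point is [1], which builds on [5]. On an extended star, it approximates the ML source by the *types center*, which balances the longest arm against the average of the others. For general trees it proposes a heuristic, *relative-leaf counting*, that replaces each branch by an average arm length until only a star remains. Whether such averaging loses information is not determined there.

In this work, we prove that suitably weighted averaging asymptotically loses nothing on any tree of bounded degree (Theorem 1). The tree may have leaves, long unbranched paths and any rate of growth. When all degrees lie in $[3,\Delta]$, the weights of [1] already suffice. In that case we also show that the likelihood is close to that of a star-like subtree with $\mathcal O(\log N)$ arms (Theorem 2). Given one infected node and a rough value of the age, this subtree can be found with $\mathcal O(\log^2N)$ tests (Theorem 3), which is the optimal order (Theorem 4).

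Several ideas come from elsewhere. Electrically weighted estimators are used for broadcasting on trees in [12]. The principle that noisy boundary data can be as informative as exact data appears for binary models in [13]. The long-term memory of growth processes such as the binary search tree is identified in [14]. Lemma 2 below is a perturbation argument of Mermin–Wagner type, and our search is the stack algorithm of sequential decoding [15] with a look-ahead.

In Sections 2.1 and 2.2, we describe the model and the exact computation of the likelihood. In Sections 2.3 to 2.5, we define the average arm lengths and prove their sufficiency. Section 3.1 gives the reduction to a star-like subtree, Section 3.2 the algorithm, and Section 3.3 the lower bound.

## 2 Source Estimation in Bounded-Degree Trees

### 2.1 Model

Let $G$ be an infinite tree with degrees at most $\Delta$ and graph distance $d$. Each edge $e$ has an independent exponential waiting time $\omega_e$ of mean 1. Let $T(u,v)$ be the sum of these times along the path from $u$ to $v$.

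A rumor started at node $s$ at time $\xi$ infects $y$ at time $X_y=\xi+T(s,y)$. Unless stated otherwise, $\xi=0$. The *snapshot* is $S_t=\{y:X_y\le t\}$, its size is $N$, and its law when $\xi=0$ is $P_{s,t}$. The *age* of $y$ is $t-X_y$. A union bound over paths of length $h=\lceil3\Delta t\rceil$ gives

$$\Pr\{S_t\text{ reaches distance }3\Delta t\text{ from }s\}\le(\Delta t)^h/h!\le(e/3)^{3\Delta t}.\tag{1}$$

As in [1], the likelihood $\ell_v(S)$ is the probability that a rumor started at $v$ produces the pattern $S$ at some time. If $\partial S$ is the set of edges leaving $S$, then a visit to $S$ has mean duration $1/|\partial S|$. Hence $\ell_v(S)=|\partial S|\,\mu_v(S)$, and the normalized likelihood is $\pi_S$, where

$$\mu_v(S)=\int_0^\infty P_{v,u}(S)\,du,\qquad\pi_S(v)=\frac{\mu_v(S)}{\sum_w\mu_w(S)}.\tag{2}$$

An ML source is a maximizer of $\pi_S$.

### 2.2 Exact ML Source Estimation in Trees

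We will need the fact that message passing can be carried out exactly in continuous time.

**Proposition 1.** *For fixed $\Delta$ and any pattern $S$, the vector $\pi_S$ can be computed exactly in time polynomial in $N=|S|$.*

*Proof of Proposition 1.* For an edge $uv$ with $u\in S$, let $\varphi_{uv}(a)$ be the probability that the branch entered through $v$ shows the observed pattern, when $u$ has age $a$ and the source is outside that branch. Then $\varphi_{uv}(a)=e^{-a}$ if $v\notin S$. For $v\in S$,

$$\varphi_{uv}(a)=\int_0^ae^{-(a-z)}\prod_{w\sim v,\,w\ne u}\varphi_{vw}(z)\,dz,\qquad\mu_v(S)=\int_0^\infty\prod_{w\sim v}\varphi_{vw}(a)\,da.$$

By induction, each message is a rational combination of terms $a^ie^{-ja}$ with $0\le i\le N$ and $0\le j\le\Delta N$. An integration multiplies the common denominator by at most $((\Delta N)!)^{N+1}$, and the sum of the absolute coefficients by at most $4\cdot N!$. Both quantities are submultiplicative under products. Each $\mu_v(S)$ involves $N$ integrations, so all numbers have polynomially many bits. □

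### 2.3 Average Arm Lengths

Root $G$ at any node, and let $G_x$ be the subtree formed by $x$ and its descendants. A *unit flow* from $x$ is a function $\theta\ge0$ on the edges of $G_x$, directed downward, with outflow 1 at $x$ and conservation elsewhere. Its *energy* is $\sum_e\theta(e)^2$.

The least possible energy is the effective resistance $R_x\in(0,\infty]$, attained by the electrical current when it is finite. We call $x$ *transient* if $R_x<\infty$. By the Dirichlet principle [16, Ch. 2], $1/R_x$ is the infimum of

$$\mathcal E(f)=\sum_{uv}(f(u)-f(v))^2$$

over finitely supported functions $f$ on $G_x$ with $f(x)=1$.

Fix $\beta\ge1$. For each transient $x$, choose a unit flow $\theta_x$ of energy at most $\beta R_x$, and define

$$L_x(t)=\sum_e\theta_x(e)\,\mathbf 1\{\text{the lower end of }e\text{ is in }S_t\},\qquad W_x=\limsup_{t\to\infty}\,(t-L_x(t)).$$

The *average arm length* $L_x(t)$ is the mean number of infected nodes below $x$ on a ray drawn according to the flow.

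If all degrees lie in $[3,\Delta]$, the flow that splits equally at each node has energy at most 1, while $R_x\ge1/\Delta$. This flow is therefore allowed with $\beta=\Delta$. For infected $x$, the quantity $1+L_x(t)$ is then exactly the arm length in Equation (31) of [1].

**Lemma 1.** *If $x$ is transient and $s$ is not strictly below $x$, then almost surely*

$$t-L_x(t)\to W_x=X_x+\sum_e\theta_x(e)(\omega_e-1).$$

*Proof of Lemma 1.* Let $a=t-X_x\ge0$. Let $M_e(a)$ be the time that $e$ has spent on the boundary of the infection, minus the indicator that $e$ has been crossed. The boundary edges in $G_x$ always carry total flow 1, so

$$t-L_x(t)=X_x+\sum_e\theta_x(e)M_e(a).\tag{3}$$

The $M_e$ are orthogonal martingales, with $\mathbb EM_e(a)^2=\Pr\{e\text{ is crossed}\}$ and limit $\omega_e-1$. Since $\theta_x$ has finite energy, the sum converges almost surely and in $L^2$ to the stated limit. □

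### 2.4 Asymptotic Sufficiency of the Average Arm Lengths

Call a Borel function of $(X_y)_{y\in G}$ *remote* if it is unchanged when finitely many coordinates are changed. A variable that is, for every $k$, a function of the infection times at depth at least $k$ is remote: take the limit superior of those functions. Likewise, a variable that is, for every $t$, a function of $(S_u)_{u\ge t}$ is remote. Variables of this last kind define the *tail $\sigma$-field*, and they include every $W_x$.

Let $X^{(k)}$ be the vector of infection times at depth $k$. Let $W^{(k)}$ be the vector of $W_x$ over transient $x$ at depth $k$.

**Theorem 1.** *Let $G$ be any infinite tree with degrees at most $\Delta$, and let $s$ be any node. Let $\xi$ be constant, or uniform on a bounded interval and independent of the waiting times. For every bounded remote $F$ and every $k$ larger than the depth of $s$,*

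$$\mathbb E\operatorname{Var}(F\mid W^{(k)})\le(2+48\beta\Delta)\,\mathbb E\operatorname{Var}(F\mid X^{(k)}),\tag{4}$$

*and the right side tends to 0 as $k\to\infty$. Consequently, up to null sets, the variables $W_x$ generate both the tail $\sigma$-field and the $\sigma$-field of remote events.*

*Proof of Theorem 1.* For a real vector $z$, let $g_n(z)$ be the mean of $F$ when the nodes at depth $n$ are infected at times $z$ and the rumor spreads downward from them. For $n\ge k$, the variable $g_n(X^{(n)})$ is the conditional mean of $F$ given $\xi$ and the waiting times above depth $n$. By martingale convergence, the right side of (4) tends to 0.

The function $g_n$ is obtained from $g_{n+1}$ by adding an independent exponential variable to each coordinate and averaging. This operation makes a bounded function Lipschitz, and a bounded continuous function $C^1$. Hence every $g_n$ is $C^1$, with $|\partial_yg_n|\le2\Delta\sup|F|$.

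We bound the gradient of $g_k$ by the randomness below depth $k$, and then bound the loss from averaging by that gradient. Write $\mathbb E_z$ for the process started from times $z$ at depth $k$.

**Lemma 2.** *For every $z$, we have $\partial_xg_k(z)=0$ if $x$ is not transient, and*

$$\sum_{x\text{ transient}}R_x\,(\partial_xg_k(z))^2\le4\Delta\operatorname{Var}_zF.$$

*Proof of Lemma 2.* Fix $x$ at depth $k$ and a finitely supported $f$ on $G_x$ with $f(x)=1$. We spread a delay at $x$ over the edges below it. Set $q_x=1$, and for each edge $e$ from a parent $p$ to a child $y$ in $G_x$, set

$$b_e=q_p-f(y),\qquad q_y=f(y)+b_ee^{-2\Delta\omega_e},\qquad\zeta_e=1-(1+2\Delta)e^{-2\Delta\omega_e}.$$

Then $1-q_y$ is the sum of $b_e(1-e^{-2\Delta\omega_e})$ along the path from $x$ to $y$. Summing over the nodes $y\in G_x$ at depth $n$, and over the edges of $G_x$ above that depth, gives

$$\partial_xg_k(z)=\mathbb E_z\sum_y\partial_yg_n=\mathbb E_z\sum_yq_y\,\partial_yg_n+\sum_e\mathbb E_z\Big[b_e(1-e^{-2\Delta\omega_e})\frac{\partial g_n}{\partial\omega_e}\Big].\tag{5}$$

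Here $g_n$ is evaluated at $X^{(n)}$. The coefficient $b_e$ does not depend on $\omega_e$, and $1-e^{-2\Delta\omega}$ vanishes at $\omega=0$. Integration by parts therefore turns the term for $e$ into $\mathbb E_z[g_nb_e\zeta_e]=\mathbb E_z[Fb_e\zeta_e]$.

Below the support of $f$, each further level multiplies $\sum_y\mathbb E|q_y|$ by at most $\Delta/(1+2\Delta)$. The first term on the right of (5) thus tends to 0 as $n\to\infty$.

The variables $b_e\zeta_e$ are centered and orthogonal, and $\mathbb E\zeta_e^2=4\Delta^2/(1+4\Delta)\le\Delta$. Moreover,

$$b_e^2\le2(q_p-f(p))^2+2(f(p)-f(y))^2,\qquad\mathbb E(q_y-f(y))^2=\frac{\mathbb Eb_e^2}{1+4\Delta}.$$

The sum $Q$ of $\mathbb Eb_e^2$ over any finite number of initial levels therefore satisfies $Q\le Q/2+2\mathcal E(f)$. It follows that $\sigma_x=\sum_eb_e\zeta_e$ converges in $L^2$, and

$$\partial_xg_k(z)=\mathbb E_z[F\sigma_x],\qquad\mathbb E\sigma_x=0,\qquad\mathbb E\sigma_x^2\le4\Delta\,\mathcal E(f).$$

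For different $x$ at depth $k$, the $\sigma_x$ are independent. Apply Bessel's inequality to $F-\mathbb E_zF$, and let $\mathcal E(f)$ decrease to $1/R_x$ for each $x$. □

**Lemma 3.** *We have*

$$\mathbb E\operatorname{Var}\big(g_k(X^{(k)})\mid W^{(k)}\big)\le6\beta\sum_{x\text{ transient}}R_x\,\mathbb E\big(\partial_xg_k(X^{(k)})\big)^2.$$

*Proof of Lemma 3.* We use the Brascamp–Lieb inequality [17, Thm. 4.1] in the following form. Suppose a probability density on a convex domain is proportional to $e^{-U-V}$, where $U$ is convex and $V$ is $C^2$ with positive definite Hessian. Then, for bounded $C^1$ functions $h$,

$$\operatorname{Var}h\le\mathbb E\langle(\nabla^2V)^{-1}\nabla h,\nabla h\rangle.$$

The case of nonsmooth $U$ follows from the smooth case by approximation.

By Lemma 2, $g_k$ depends only on the transient coordinates. If there are none, it is constant. Otherwise, let $Z$ be the vector of those coordinates of $X^{(k)}$. As a nondegenerate linear image of independent log-concave variables, $Z$ has a log-concave density $p$ [18].

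Let $\omega'$ be an independent copy of the waiting times, and put $\Gamma_e=\omega_e+\omega'_e$. Define

$$Y_x=Z_x+\sum_e\theta_x(e)(\Gamma_e-2).$$

By Lemma 1, $Y$ is $W^{(k)}$ plus independent noise. It is therefore enough to prove the bound with $Y$ in place of $W^{(k)}$.

First truncate the sums to finitely many levels. Given $Y=y$, the vector $\Gamma$ has density proportional to

$$p\Big(\big(y_x-\textstyle\sum_e\theta_x(e)(\Gamma_e-2)\big)_x\Big)\prod_e\Gamma_ee^{-\Gamma_e}.$$

Take $V=\sum_e(\Gamma_e-\log\Gamma_e)$, whose Hessian is $\operatorname{diag}(\Gamma_e^{-2})$. Then

$$\operatorname{Var}(g_k\mid Y)\le\mathbb E\Big[\sum_x(\partial_xg_k)^2\sum_e\theta_x(e)^2\Gamma_e^2\ \Big|\ Y\Big].$$

Unconditionally, $\Gamma$ is independent of $Z$ and $\mathbb E\Gamma_e^2=6$. Taking expectations gives the bound for the truncated sums.

Each noise sum contains an independent summand with a density. The joint law of $(Z,Y)$ therefore converges in total variation as the truncation is removed. Since $g_k$ is bounded, the mean conditional variance converges too. □

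Lemmas 2 and 3 give

$$\mathbb E\operatorname{Var}(g_k\mid W^{(k)})\le24\beta\Delta\,\mathbb E(F-g_k)^2.$$

Writing $F=(F-g_k)+g_k$ proves (4). Every bounded remote variable is thus an $L^2$ limit of functions of the $W_x$. The reverse inclusions were noted before the theorem. □

### 2.5 Consequences for Source Estimation

**Corollary 1.** *Let $G$ be any infinite tree of bounded degree.*

*a) For any source $s$ and node $v$, the ratio $\ell_v(S_t)/\ell_s(S_t)$ converges almost surely to a function of $(W_x)$.*

*b) Let the source have any prior distribution. Its posterior given $S_t$, with $t$ known, converges almost surely in total variation to its posterior given $(W_x)$. As $k\to\infty$, so does its posterior given the exact infection times of all nodes at depth at least $k$.*

*Proof of Corollary 1.* a) Let $\Lambda_n$ be the ratio when $n$ nodes are infected. The transition probabilities between patterns do not depend on the source. Hence the conditional mean of $\Lambda_n$ given all later patterns is at most $\Lambda_{n+1}$, and $\mathbb E\Lambda_n\le1$. This nonnegative reverse supermartingale converges. Its limit is a tail variable, so Theorem 1 applies.

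b) For any two sources and large $k$, both laws of $X^{(k)}$ have positive densities on the positive orthant. All sources therefore give the same null remote events, and the conclusion of Theorem 1 holds under the prior. By the Markov property, the posterior given $S_t$ equals the posterior given $(S_u)_{u\ge t}$. Reverse martingale convergence and Scheffé's lemma give both statements. □

Thus a late snapshot is as informative, in the limit, as perfect clocks at all remote nodes. If no node is transient, as on an extended star, the posterior returns to the prior. These statements concern the collection of arm lengths. They do not assert that the balancing rule of [1] is optimal.

## 3 ML Estimation from Few Tests When Degrees Are at Least Three

In this section all degrees lie in $[3,\Delta]$, and the neighbors of each node have a fixed order. Constants, $o(1)$ terms and thresholds for "large $t$" depend only on $\Delta$ and the stated parameters, not on the tree or the source.

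A pattern of $n$ nodes has between $n+2$ and $(\Delta-2)n+2$ boundary edges. By comparison with linear birth processes, $t/2\le\log N\le\Delta t$ with probability $1-o(1)$.

### 3.1 Reduction to a Star-Like Subtree

Fix a root, and let $m\ge2$ be a power of two. The *broom* at $x$ has $m$ arms. It follows the first two children of every node for $\log_2m$ levels, and the first child thereafter. Let $\theta(e)$ be the fraction of its arms that use $e$, and let $B(x)$ be the corresponding average arm length. We allow $m=\infty$, which gives the *binary flow*, of energy 1.

**Lemma 4.** *Suppose $x$ has age $a\ge0$ and the source is not strictly below $x$. Then*

$$\mathbb Ee^{\gamma(1-\gamma/m)B(x)}\le e^{\gamma a+\gamma^2}\qquad(\gamma\ge-1),\tag{6}$$

$$\mathbb Ee^{\nu(B(x)-a)}\le e^{8\nu^2}\qquad(a\le m,\ -1\le\nu\le m/4).\tag{7}$$

*Proof of Lemma 4.* Let $\Pi$ be the product of $1+\gamma\theta(e)$ over the crossed edges of the broom. It has all moments, because $B(x)$ is an average of Poisson variables of mean $a$. The boundary edges carry total flow 1, so $\frac d{da}\mathbb E\Pi=\gamma\mathbb E\Pi$, and $\mathbb E\Pi=e^{\gamma a}$.

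We have $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and the sum of $\theta(e)^2$ over crossed edges is at most $1+B(x)/m$. This proves (6). For (7), choose $\gamma\ge-1$ with $\gamma(1-\gamma/m)=\nu$ and $|\gamma|\le2|\nu|$. □

Set $\lambda=4\Delta$ and $r=2\lambda+2$. We record two consequences of (7), which remain valid if the 8 there is replaced by 9. Suppose $m\ge4\lambda$, a node $u$ has age $\alpha\in[0,m]$, the rumor reaches $y$ through $u$, and the source is not in $G_y$. Conditioning on $T(u,y)$ gives

$$\mathbb Ee^{(\alpha-B(y))/2}\le2e^{9/4}<19\qquad\text{if }y\text{ is a child of }u,\tag{8}$$

$$\mathbb E\big[e^{\lambda(B(y)-\alpha)};\ y\text{ infected}\big]\le e^{9\lambda^2}(1+\lambda)^{-d(u,y)}.\tag{9}$$

In (8) we used that $B(y)=0$ and $T(u,y)>\alpha$ when $y$ is uninfected. The sum of (9) over all such $y$ at distance $h$ from $u$ is at most $e^{9\lambda^2}4^{-h}$.

Now root $G$ at a node $c$. Let $H$ consist of the ball of radius $R$ about $c$, together with an $m$-armed broom at each node of depth $R$. For a source in $H$, the set $S_t\cap H$ is itself an SI snapshot on $H$. Let $\mu^H_v$ be the quantity (2) for the tree $H$. For $\rho<R$, define a probability vector by

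$$\pi^H(v)\ \propto\ \mu_v^H(S_t\cap H)\,\mathbf 1\{d(v,c)\le\rho\}.$$

**Theorem 2.** *For all $\Delta\ge3$, $\varepsilon>0$ and $\rho_0$, there are $\rho,R,C_0,t_0$ with the following property. On every tree with degrees in $[3,\Delta]$, if $d(s,c)\le\rho_0$, $t\ge t_0$ and $m\ge C_0t$, then*

$$\mathbb E_{s,t}\|\pi_{S_t}-\pi^H\|_1\le\varepsilon.$$

*Proof of Theorem 2.* For $1\le K<t$, let $\bar\mu_v=\int_{t-K}^{t+K}P_{v,u}\,du$. The source stays alone for time $u-t$ with probability at least $e^{-\Delta(u-t)}$. Hence $P_{s,u}\ge e^{-\Delta(u-t)}P_{s,t}$ for $u\ge t$, and

$$P_{s,t}\le2\Delta\,\bar\mu_s\le2\Delta\,\mu_s.\tag{10}$$

The same holds in $H$. We discard distant candidates, then distant ages, and finally compare the remaining likelihoods.

**Claim 1.** *For every $\eta>0$ there is $\rho\ge\rho_0$ such that $\mathbb E_{s,t}\,\pi_{S_t}\{v:d(v,c)>\rho\}\le\eta$ for large $t$.*

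*Proof of Claim 1.* Here we root at $s$ and use $m=\infty$. Let $\mathcal A$ be the set of patterns in which $B(y)\le t+k$ for all $y\ne s$, and $B(y)\ge t-k$ for all children $y$ of $s$. By (8) and (9), we can fix $k$ so that $P_{s,t}(\mathcal A)\ge1-\eta/2$. Assume $t>k$.

Consider a rumor started at $v$, where $h=d(v,s)>r$, and observed at time $u$. Let $v=v_0,\dots,v_h=s$ be the path to $s$. Condition on its first $r$ waiting times, and let $\alpha=u-T(v,v_r)$. If $\alpha<0$, then $\mathcal A$ fails.

Otherwise, each of $v_0,\dots,v_{r-1}$ has age at least $\alpha$ and a child off the path. By (8), each such child has $B\le t+k$ with probability at most $19e^{(t+k-\alpha)/2}$. By (9), a child of $s$ off the path has $B\ge t-k$ with probability at most $Ce^{\lambda(\alpha-t)}(1+\lambda)^{-h}$.

These $r+1$ events are independent, so the conditional probability of $\mathcal A$ is at most $C'e^{-|\alpha-t|}(1+\lambda)^{-h}$. Integrating over $u$ gives $\mu_v(\mathcal A)\le2C'(1+\lambda)^{-h}$. By (10),

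$$\mathbb E_{s,t}[\pi_{S_t}(v);\mathcal A]\le2\Delta\,\mu_v(\mathcal A).$$

Summing over $d(v,s)>\rho-\rho_0$ gives $\mathcal O(4^{-(\rho-\rho_0)})$. □

From now on the root is $c$, and $d(v,c)\le\rho$.

**Claim 2.** *For every $\rho$ and $\eta>0$ there is $K$ such that, for large $t$, $m\ge t$ and $R>\rho$,*

$$\mathbb E_{s,t}\min\Big\{1,\frac{\mu_v(S_t)-\bar\mu_v(S_t)}{\bar\mu_s(S_t)}\Big\}\le\eta,$$

*and the same holds in $H$.*

*Proof of Claim 2.* Fix $x$ at depth $\rho+1$. Its broom lies in $H$, as does every broom at depth at most $R$. Let $\mathcal A=\{|B(x)-t|\le k\}$. By (7), we can fix $k$ so that $P_{s,t}(\mathcal A)\ge1-\eta/2$.

Given that $x$ has age $a$, inequality (6) with $\gamma=\pm1$ bounds the probability of $\mathcal A$ by $e^{k+3-|a-t|}$. Under $P_{v,u}$ we have $a=u-T(v,x)$, where $T(v,x)$ is a sum of at most $2\rho+1$ waiting times. Hence $(\mu_v-\bar\mu_v)(\mathcal A)\le\eta/(4\Delta)$ for large $K$. Now apply (10), in $G$ or in $H$. □

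Let $\bar P_v=\bar\mu_v/(2K)$. This is the law of the snapshot at time $t$ when $\xi$ is uniform on $[-K,K]$. We use the same symbol for the underlying process.

**Claim 3.** *For all $\rho,K$ and $\delta>0$ there are $R>\rho$, $C_0\ge1$ and $t_0$ such that, for $t\ge t_0$ and $m\ge C_0t$,*

$$\bar{\mathbb E}_s\left|\frac{\bar\mu_v(S_t)}{\bar\mu_s(S_t)}-\frac{\bar\mu_v^H(S_t\cap H)}{\bar\mu_s^H(S_t\cap H)}\right|\le\delta.$$

*Proof of Claim 3.* Otherwise there is a sequence of counterexamples in which $R$, $t$ and $m/t$ tend to infinity. Pass to a subsequence in which, for every $k$, the first $k$ levels and the positions of $s$ and $v$ eventually agree with those of a fixed tree $G_\infty$.

On $G_\infty$, for $k>\rho$, let $\Lambda_k$ be the likelihood ratio $d\bar P_v/d\bar P_s$ of $X^{(k)}$. It is well defined, since both densities are positive exactly when all coordinates exceed $-K$. The sequence $X^{(k)}$ is a Markov chain whose transitions do not depend on the source. So $\Lambda_k$ is a reverse martingale, and it converges in $L^1$ to a remote variable.

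Apply Theorem 1, with the binary flows, to a truncation of that limit. We obtain $k$ and a bounded continuous function $\psi$ such that

$$\bar{\mathbb E}_s|\Lambda_k-\psi(W^{(k)})|\le\delta/4.\tag{11}$$

By Lemma 1, the joint law of $\Lambda_k$ and $W^{(k)}$ depends only on the first $k$ levels. Thus (11) also holds far enough along our sequence.

For $x$ at depth $k$, apply (3) to the $m$-armed broom. Its first $h$ levels are all crossed with probability tending to 1. The remaining sum has second moment at most $2^{-h}+(t+K)/m$, and the corresponding remainder for $W_x$ has variance $2^{-h}$. Hence $t-B(x)-W_x\to0$ in probability. The variable $\Psi=\psi\big((t-B(x))_x\big)$ is therefore a function of $S_t\cap H$ with

$$\bar{\mathbb E}_s|\Lambda_k-\Psi|\le\delta/4+o(1).$$

Suppose a pattern contains all nodes of depth at most $k$. Its occurrence is then determined by $X^{(k)}$ and the waiting times below depth $k$. On such patterns, the two ratios in the claim equal $\bar{\mathbb E}_s[\Lambda_k\mid S_t]$ and $\bar{\mathbb E}_s[\Lambda_k\mid S_t\cap H]$. The other patterns have probability $o(1)$ under both $\bar P_s$ and $\bar P_v$. Each ratio is therefore within $\delta/4+o(1)$ of $\Psi$ in $L^1$, a contradiction. □

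Choose $\rho$ by Claim 1, then $K$ by Claim 2, and then $R,C_0,t_0$ by Claim 3. By (10), $P_{s,t}\le4\Delta K\bar P_s$. So the vectors $(\mu_v/\bar\mu_s)$ and $(\mu_v^H/\bar\mu_s^H)$, indexed by the boundedly many $v$ with $d(v,c)\le\rho$, can be made arbitrarily close in $P_{s,t}$-probability. Both have $\ell^1$ norm at least 1, so their normalizations are close as well. Together with Claim 1, this proves the theorem. □

### 3.2 The Arm-Sampling Algorithm and Its Complexity

A *test* reveals whether one chosen node belongs to $S_t$. The tree is given with an arbitrary fixed root, and access to a parent or a child takes unit time. We are also given an infected node $o$ and a number $\tau\in[t,2t]$.

It remains to find a node $c$ near the source. For this we estimate $B(x)$ using a constant number of tests per arm. Let $w$ be the power of two with $\tau\le w^2<4\tau$, and use brooms with $m=w^2$ arms.

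On arm $i$ of the broom at an infected node $x$, mark every $w$-th node, starting at an independent uniform offset in $\{1,\dots,w\}$. Let $n_i$ be the number of infected marked nodes. They form an initial segment of the marked nodes. By stepping up or down from $n_{i-1}$, with $n_0=0$, we find $n_i$ in at most $|n_i-n_{i-1}|+2$ tests. Put

$$A(x)=\frac wm\sum_in_i,$$

and put $A(x)=0$ if $x$ is uninfected.

The *score* of $x$ is $A(x)$, unless its computation needs more than $15m$ tests. In that case it is abandoned and the score is 0. Each node is scored at most once. The *priority* of a node is the largest score among it and its descendants within $r$ levels.

**Algorithm 1.** The arm-sampling algorithm.

*Inputs:* $G$, $o$, $\tau$. *Output:* a probability vector $\hat\pi$.

1. Test the ancestors of $o$ in turn to find the highest infected node. Put that node in a queue.
2. Repeat $\lceil C_1\tau\rceil$ times, or until the queue is empty: remove a node of highest priority and insert its infected children. Priorities are computed on insertion.
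3. Among infected nodes whose first two children have been scored, let $c$ maximize the smaller of those two scores.
4. Form the tree $H$ of Theorem 2 around $c$, using the least allowed broom size that is at least $C_0\tau$. Find $S_t\cap H$ by binary search along its rays. Return $\hat\pi=\pi^H$, computed by Proposition 1.

If Step 1 or Step 4 meets an infected path longer than $6\Delta\tau$, the algorithm stops with an arbitrary output.

**Theorem 3.** *For all $\Delta\ge3$ and $\varepsilon>0$, the constants in Algorithm 1 can be chosen so that the following holds for large $t$, on every tree with degrees in $[3,\Delta]$ and for every source. Given any infected node $o$ and any $\tau\in[t,2t]$ fixed in advance, the algorithm makes $\mathcal O(t^2)$ tests and runs in time polynomial in $t$. With probability at least $1-\varepsilon$,*

$$\|\hat\pi-\pi_{S_t}\|_1\le\varepsilon,$$

*and every maximizer of $\hat\pi$ has likelihood at least $1-\varepsilon$ times that of the ML source. The node $o$ may depend arbitrarily on the snapshot.*

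*Proof of Theorem 3.* Step 2 computes $\mathcal O(t)$ scores with $\mathcal O(t)$ tests each. Steps 1 and 4 use $\mathcal O(t\log t)$ tests, and Proposition 1 is applied to a pattern of size $\mathcal O(t^2)$. By (1), early stopping has probability $o(1)$. The result of Step 1 does not depend on $o$.

Let $l_i$ be the infected length of arm $i$. Given the snapshot, $wn_i-l_i$ is centered and lies in an interval of length $w$. Hoeffding's lemma gives

$$\mathbb E\big[e^{\nu(A(x)-B(x))}\mid S_t\big]\le e^{\nu^2/8}$$

for infected $x$. Hence (8) and (9) hold with $A$ in place of $B$.

**Claim 4.** *If $x$ has age $a\in[0,t]$ and the source is not strictly below $x$, its score is abandoned with probability at most $m^2e^{-w/2}+e^{-m}$.*

*Proof of Claim 4.* Except with probability $m^2e^{-w/2}$, every path through the first $\log_2m$ levels of the broom has passage time at most $w$. Condition on such waiting times. The infected lengths beyond these levels are independent Poisson variables $J_i$, with means $a_i\in[a-w,a]$.

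Since $\mathbb Ee^{|J_i-a_i|/w}\le2e$, we have $\sum_i|J_i-a_i|\le3mw$ except with probability $e^{-m}$. As $\log_2m\le w$, this gives $\sum_i|l_i-a|\le5mw$ and $\sum_i|n_i-a/w|\le6m$. The number of tests is then at most $a/w+12m+2m\le15m$. □

Let $s=x_0,x_1,\dots$ be the path from the source to the root, and let $\alpha_i$ be the age of $x_i$. This path is deterministic. The highest infected node is $x_D$, where $\mathbb ED\le t$.

For $i\ge1$, let $y_i$ be a child of $x_i$ other than $x_{i-1}$. By Claim 4, with probability $1-o(1)$, no score would be abandoned at any $y_i$ or at a child of $s$. We work on this event.

Suppose that $x_i$, with $i\ge r$, is in the queue when a different node $v$ is removed. The subtrees $G_v$ and $G_{x_i}$ are disjoint. Comparing priorities, some infected $z\in G_v$ within $r$ levels of $v$ satisfies

$$A(z)\ge\frac1{2\lambda}\sum_{j=0}^{2\lambda-1}A(y_{i-j}).\tag{12}$$

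For a fixed $z$ with $G_z$ disjoint from $G_{x_i}$, the indicator of (12) is at most

$$e^{\lambda(A(z)-\alpha_i)}\prod_{j=0}^{2\lambda-1}e^{(\alpha_i-A(y_{i-j}))/2}.$$

Given the waiting times between $s$ and $x_i$, these factors are independent, and $\alpha_{i-j}\ge\alpha_i$. By (8) and (9), the conditional mean number of infected $z$ satisfying (12) is at most $C\,\mathbf 1\{\alpha_i\ge0\}$.

Each $z$ accounts for at most $r+1$ removals. The number of removals before $x_{\min\{D,r-1\}}$ enters the queue is therefore bounded by a variable of mean $\mathcal O(t)$. At that point the children of $s$ have been scored. By Markov's inequality, for large $C_1$ this happens within the budget except with probability $\varepsilon/8$.

By (8), the first two children of $s$ both have $A\ge t-k$, except with probability $38e^{-k/2}$. Any node farther than $\rho_0$ from $s$ has, among its first two children, a node $y$ with $s\notin G_y$ and $d(s,y)>\rho_0$. By (9), the probability that some such $y$ has $A(y)\ge t-k$ is at most $e^{9\lambda^2+\lambda k}4^{-\rho_0}$. Choosing $k$ and then $\rho_0$, we obtain $d(c,s)\le\rho_0$ with probability at least $1-\varepsilon/2$.

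There are at most $\Delta^{\rho_0+1}$ such nodes $c$. Apply Theorem 2 with accuracy $\varepsilon^2/(2\Delta^{\rho_0+1})$, followed by Markov's inequality and a union bound. This proves the $\ell^1$ statement.

Finally, Claim 1 gives $\gamma>0$ such that $\max_v\pi_{S_t}(v)\ge\gamma$ with probability at least $1-\varepsilon/2$. Running the algorithm with accuracy $\varepsilon\gamma/2$ proves the statement about maximizers. □

### 3.3 A Matching Lower Bound

**Theorem 4.** *For all $\Delta\ge3$ and $\varepsilon>0$ there is $c_*>0$ such that the following holds for large $t$. On every tree with degrees in $[3,\Delta]$ and for every node $o$, there is a distribution of the source under which $o$ is infected with probability $1-o(1)$, and under which any list of at most $2^{t/32}$ nodes produced from at most $c_*t^2$ tests contains the source with probability at most $\varepsilon$. The algorithm may be randomized and adaptive, and may know $t$.*

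By Claim 1, an accurate approximation of $\pi_{S_t}$ yields a bounded list that contains the source with high probability. So the order $t^2$ in Theorem 3 cannot be improved.

*Proof of Theorem 4.* Root the tree at $o$, and let $D=\lfloor t/8\rfloor$ and $J=\lfloor D/2\rfloor$. Draw a path $o=x_0,x_1,\dots,x_D=s$ by choosing uniform children. Let $\eta_i$ be the waiting time on $x_{i-1}x_i$. Then $\sum_i\eta_i\le t/4$ with probability $1-o(1)$, in which case $o$ is infected. By (1), we may assume that no node farther than $4\Delta t$ from $o$ is tested.

Let $k=\lfloor\delta t\rfloor$ and let $h_0$ be a positive integer. For $j\le J/2$, let $\mathcal B_j$ be the event that, among the first $k$ tests in $G_{x_j}$, at least $k/2$ lie in $G_{x_{j+h_0}}$ or at least one lies in $G_{x_J}$.

**Claim 5.** *We have $\Pr(\mathcal B_j)\le2^{1-h_0}+C\sqrt\delta+o(1)$, where $C$ depends only on $\Delta$.*

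*Proof of Claim 5.* We compare the snapshot with one whose source is $x_j$. Let $\alpha$ be the age of $x_j$. Let $\eta'_i$, for $j<i\le D$, be fresh exponential variables, and put

$$Z_h=\sum_{i=j+1}^{j+h}\eta_i,\qquad Z'_h=\sum_{i=j+1}^{j+h}\eta'_i.$$

Let $\mathcal A$ be the event that $\sum\eta_i$ and $\sum\eta'_i$ are both at most $t/4$. On $\mathcal A$ set $\kappa_h=(\alpha+Z_h)/(\alpha-Z'_h)$, and otherwise set $\kappa_h=1$. In both cases,

$$0\le\kappa_h-1\le2(Z_h+Z'_h)/t.$$

Change the waiting times in $G_{x_j}$ as follows. On the path use $\eta'_i$. In the branches that leave the path at $x_{j+h}$, use $\omega_e/\kappa_h$. On $\mathcal A$, the snapshot is exactly the ball of radius $\alpha$ about $x_j$ for the new waiting times.

Let $P'$ be the model in which tests are answered according to this ball. It agrees with the true model except with probability $o(1)$. Let $P^0$ be the same model with every $\kappa_h$ equal to 1.

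Under $P^0$, given $x_0,\dots,x_j$, the new waiting times and the tested nodes are independent of the rest of the path. The path visits a given node $z$, lying $h$ levels below $x_j$, with probability $p(z)\le2^{-h}$. Therefore

$$P^0(\mathcal B_j)\le2^{1-h_0}+k2^{-(J-j)}.$$

We now bound the relative entropy of $P^0$ with respect to $P'$. Condition on the path, $\eta$, $\eta'$, the waiting times outside $G_{x_j}$ and the algorithm's coins. These have the same law in both models. At each of the first $k$ tests in $G_{x_j}$, reveal the new waiting times between $x_j$ and the tested node.

Suppose a test leaves the path at $x_{j+h}$. It reveals at most $4\Delta t$ fresh variables, which have rate 1 under $P^0$ and rate $\kappa_h$ under $P'$. By the chain rule, it contributes at most

$$4\Delta t\,(\kappa_h-1-\log\kappa_h)\le8\Delta\,(Z_h+Z'_h)^2/t.$$

To average this under $P^0$, fix $x_0,\dots,x_j$, the variables $\eta$, the coins and all the new waiting times. Let $T'(z)$ be the new passage time from $x_j$ to $z$. Whichever node is tested, the mean of $(Z_h+Z'_h)^2$ over the rest of the path is at most

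$$\sum_h\max_zp(z)\big(Z_h+T'(z)\big)^2\le\sum_h2^{-h/2}\Big(\sum_zp(z)\big(Z_h+T'(z)\big)^4\Big)^{1/2},$$

where $z$ ranges over the nodes $h$ levels below $x_j$. Each $Z_h+T'(z)$ is a sum of $2h$ independent exponential variables, so the right side has bounded mean. The total relative entropy is thus $\mathcal O(\Delta k/t)$, and Pinsker's inequality proves the claim. □

Choose $h_0$ and $\delta$ so that $\Pr(\mathcal B_j)\le\varepsilon/4$ for large $t$. Let $n=\lfloor J/(2h_0)\rfloor$, and consider $j=0,h_0,\dots,(n-1)h_0$. Choose $c_*$ so that $c_*t^2\le kn/4$ for large $t$.

Suppose some test lies in $G_{x_J}$. If $\mathcal B_j$ fails, then more than $k$ tests lie in $G_{x_j}$, and more than $k/2$ lie in $G_{x_j}\setminus G_{x_{j+h_0}}$. These $n$ sets are disjoint, so at least half of the events $\mathcal B_j$ must occur. By Markov's inequality, this has probability at most $\varepsilon/2$.

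Given $x_0,\dots,x_J$, the infection states outside $G_{x_J}$ are independent of the rest of the path. The probability that no test lies in $G_{x_J}$ and the list contains $s$ is therefore at most $2^{t/32}2^{-(D-J)}=o(1)$. □

## 4 Conclusion

On every fixed tree of bounded degree, the information that an SI snapshot retains in the long run is exactly that of its electrically weighted average arm lengths. When all degrees lie in $[3,\Delta]$, the equal weights of [1] suffice, and the likelihood is approximated uniformly by that of a subtree with $\mathcal O(\log N)$ arms. Given one infected node and the age to within a factor of two, approximating the normalized likelihood on such trees takes $\Theta(\log^2N)$ tests.

The constants in Theorems 2 and 3 come partly from a compactness argument and are not explicit, so we make no claim about performance on small infections. We have not extended the results of Section 3 to trees with nodes of degree one or two, although Theorem 1 covers them. Unbounded degrees and networks with cycles also remain outside our results.
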